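\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\cI}{\mathtt{I}}
\newcommand{\cII}{\mathtt{II}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Identifying Risk Preferences by Counting Ties:\\ A Comment on Cattaneo, Ma, and Masatlioglu (2023)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CMM} show that the share and the risk preference distribution of a stable preference type are point identified when other decision makers change their utility function from one context to another. Their proof computes the choice probability and extracts a jump in its derivative. This comment proves both of their theorems by counting the decision makers who switch alternatives at the same cutoff in the two contexts. The argument needs no closed form for the choice probability, never differentiates it, and covers limited consideration without further calculation.
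\end{abstract}

\section{Introduction}

\citet{CMM} study bundle choices in a population with three preference types. Two types use a single utility function in both contexts, as in \citet{BM}, and the third uses a different one in each. (See \citet{BPT} and \citet{EFPC} for field evidence on the stability of risk preferences, and \citet{BMT} for choice under risk with limited consideration.) Their Theorem 1 identifies the share $\alpha$ of the first type and the distribution $F$ of its risk parameter. Their Theorem 2 allows for limited consideration, and identifies $F$ and the product of $\alpha$ with the probability of full attention.

Their proof, which builds on \citet{BM} and is the only one I know of, is analytic. It writes the probability of choosing the cheapest bundle as a mixture, with three terms under full consideration and twelve under limited consideration. It then determines which cutoff binds in each term, differentiates on both sides of a curve of prices, takes two one-sided limits, and subtracts. The result is a multiple of the density of $F$.

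This comment replaces that calculation with one observation about individual behavior. Measure each price by the risk parameter at which the first type would be indifferent, and ask where a given person switches from one alternative to the other. For a person of the first type, the two switching points are tied, since both equal her risk parameter. For almost everyone else they differ, or one of them does not exist. Cross differences of the choice probability count the ties, and so they deliver $\alpha F$ directly. Limited consideration adds no work, because a person who sees only one alternative in some context never switches there.

The theorems are due to \citet{CMM}, the curve of prices to \citet[Definition 3.1]{BM}, and the tools are classical. Ties appear as mass on the diagonal of a bivariate distribution in \citet{MO}. The link between such singular mass and jumps of conditional distribution functions, which explains why the two proofs recover the same object, can be found in \citet[Theorem 1.1]{Joe} and \citet{DFT}. The sum used below is the usual approximation to the quadratic covariation of two step functions \citep[Chapter II]{Protter}. Comparing the risk parameters that one household reveals in different contexts is the idea behind the test of \citet{BPT}. What is offered here is only the shorter route to identification, and it uses no result from these works.

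Section \ref{sec:full} sets up the model and proves the first theorem. Section \ref{sec:limited} deduces the second, and Section \ref{sec:conclusion} closes with a summary.

\section{Identification from Ties under Full Consideration}\label{sec:full}

The model and hypotheses are those of \citet{CMM}, restated in lighter notation.

\subsection{Model and Switching Points}

Decision maker $i$ picks alternative $1$ or $2$ in each context $j\in\{\cI,\cII\}$, facing the price $\x^j$. Let $\mathcal{I}_{1,1}$ be the bundle consisting of alternative $1$ in both contexts. There are two families of utility functions, $U_\nu$ and $U_\omega$, and three types:
\begin{itemize}
\item[(i)] a share $\alpha$ uses $U_{\nu_i}$ in both contexts;
\item[(ii)] a share $\beta$ uses $U_{\omega_i}$ in both contexts;
\item[(iii)] the rest use $U_{\nu_i}$ in context $\cI$ and $U_{\omega_i}$ in context $\cII$.
\end{itemize}

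Assumptions 2.1, 2.3, and 2.4 of \citet{BM} provide the following. The parameters $\nu_i$ and $\omega_i$ have continuous distribution functions $F$ and $G$, with supports $[0,\bar\nu]$ and $[0,\bar\omega]$. Types and parameters are independent of prices. Each context is decided separately: a person using $U_{\nu_i}$ in context $j$ picks alternative $1$ if and only if $\nu_i\le\mathcal{V}^j(\x^j)$, and a person using $U_{\omega_i}$ does so if and only if $\omega_i\le\mathcal{W}^j(\x^j)$. The cutoffs $\mathcal{V}^j$ and $\mathcal{W}^j$ are known, continuous, and strictly monotone. (In the original notation, $\mathcal{V}^{\cI}=\mathcal{V}^{1,1}_{2,1}$ and $\mathcal{V}^{\cII}=\mathcal{V}^{1,1}_{1,2}$, and likewise for $\mathcal{W}$.)

The remaining hypotheses concern the third type and the available prices.

\begin{assumption}\label{as:copula}
Within type (iii), the pair $(\nu_i,\omega_i)$ has distribution function $C(F(\nu),G(\omega))$ for a continuously differentiable copula $C$. \qed
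\end{assumption}

\begin{assumption}\label{as:prices}
For each $v\in[0,\bar\nu]$ there are prices $\x^{\cI}(v)$ and $\x^{\cII}(v)$ with
\begin{equation}\label{eq:prices}
\mathcal{V}^{\cI}\big(\x^{\cI}(v)\big)=\mathcal{V}^{\cII}\big(\x^{\cII}(v)\big)=v
\qquad\text{and}\qquad
\mathcal{W}^{\cI}\big(\x^{\cI}(v)\big)>\mathcal{W}^{\cII}\big(\x^{\cII}(v)\big),
\end{equation}
and the probability of choosing $\mathcal{I}_{1,1}$ is observed in a neighborhood of this pair of prices. \qed
\end{assumption}

Assumption \ref{as:prices} spells out the price variation required by \citet{CMM}. Display \eqref{eq:prices} is their condition (4). The neighborhoods are where they take derivatives, and are supplied by Assumption 3.4 of \citet{BM}, which they maintain.

Put $w^j(v)=\mathcal{W}^j(\x^j(v))$, a continuous and strictly monotone function on $[0,\bar\nu]$. Let $Y_i(s)$ indicate that $i$ picks alternative $1$ in context $\cI$ at the price $\x^{\cI}(s)$, and let $Z_i(t)$ indicate the same in context $\cII$ at the price $\x^{\cII}(t)$:
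\[
\begin{array}{l|ll}
 & Y_i(s) & Z_i(t)\\ \hline
\text{type (i)} & \ind\{\nu_i\le s\} & \ind\{\nu_i\le t\}\\
\text{type (ii)} & \ind\{\omega_i\le w^{\cI}(s)\} & \ind\{\omega_i\le w^{\cII}(t)\}\\
\text{type (iii)} & \ind\{\nu_i\le s\} & \ind\{\omega_i\le w^{\cII}(t)\}
\end{array}
\]
Each indicator is monotone, and each inequality binds at no more than one point of $[0,\bar\nu]$. Call that point, if it exists, the \emph{switching point}. An indicator can differ at the two ends of a closed interval only if the interval contains its switching point.

The probability of choosing $\mathcal{I}_{1,1}$ at the prices $(\x^{\cI}(s),\x^{\cII}(t))$ is
\begin{equation}\label{eq:p}
p(s,t)=\E\big[Y_i(s)Z_i(t)\big].
\end{equation}
By Assumption \ref{as:prices} and compactness, $p(s,t)$ is observed for all $s,t\in[0,\bar\nu]$ with $|s-t|$ small enough.

\subsection{Counting the Ties}\label{sec:count}

Say that a decision maker is \emph{tied} if her two switching points exist and are equal. Up to a null set, only type (i) is tied. For type (ii), a tie at $v$ would give $w^{\cI}(v)=\omega_i=w^{\cII}(v)$, contrary to \eqref{eq:prices}. For type (iii), a tie means $\omega_i=w^{\cII}(\nu_i)$. This has probability zero, because the conditional distribution function of $\omega_i$ given $\nu_i$ is $C_1(F(\nu_i),G(\cdot))$, which is continuous and hence has no atom.\footnote{Here $C_1$ is the derivative of $C$ in its first argument, and the conditional distribution is read off from $C(F(\nu),G(\omega))=\int_0^\nu C_1(F(r),G(\omega))\,dF(r)$. Smoothness of $C$ on the open unit square is enough, since $\omega_i\in\{0,\bar\omega\}$ has probability zero.}

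To count the ties, fix $v\in[0,\bar\nu]$, set $v_k=kv/n$, and define
\[
D_n(v)=\sum_{k=1}^n\Big[p(v_k,v_k)-p(v_k,v_{k-1})-p(v_{k-1},v_k)+p(v_{k-1},v_{k-1})\Big],
\]
which is observed for all large $n$. By \eqref{eq:p},
\begin{equation}\label{eq:count}
D_n(v)=\E[N_{i,n}],\qquad
N_{i,n}=\sum_{k=1}^n\big[Y_i(v_k)-Y_i(v_{k-1})\big]\big[Z_i(v_k)-Z_i(v_{k-1})\big].
\end{equation}
Since $Y_i$ is monotone, at most one term of $N_{i,n}$ is nonzero, so $|N_{i,n}|\le1$. For type (i), $N_{i,n}=\ind\{0<\nu_i\le v\}$ for every $n$. For anyone who is not tied, $N_{i,n}=0$ for all large $n$, since a nonzero term requires two switching points within $v/n$ of each other. By bounded convergence,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}D_n(v)=\alpha F(v).
\end{equation}
Taking $v=\bar\nu$ gives $\alpha$, and dividing by it gives $F$. This proves the first theorem.

\begin{thm}[{\citealp[Theorem 1]{CMM}}]\label{thm:full}
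Suppose that Assumptions \ref{as:copula} and \ref{as:prices} hold, together with Assumptions 2.1, 2.3, and 2.4 of \citet{BM}. Then the data determine $\alpha F$ through \eqref{eq:limit}. In particular, they identify $\alpha$ and, for $\alpha>0$, also $F$. \qed
\end{thm}

Positivity of $\alpha$ is part of the model of \citet{BM} and is tacit in \citet{CMM}, whose argument recovers $\alpha$ times the density of $F$. Some such proviso is unavoidable, since $F$ has no effect on choices when $\beta=1$.

The proof uses neither the densities of $F$ and $G$ nor the differentiability of the cutoffs, although the cited assumptions grant both. Assumption \ref{as:copula} serves only to give the event $\omega_i=w^{\cII}(\nu_i)$ probability zero, and any joint distribution for type (iii) with that property would do.

\section{Identification from Ties under Limited Consideration}\label{sec:limited}

Now let each decision maker choose from a random consideration set. \citet[Assumption 2]{CMM} allow nine such sets, namely those of product form.

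\begin{assumption}\label{as:consideration}
Decision maker $i$ considers the bundles in $K_i^{\cI}\times K_i^{\cII}$, where $K_i^{\cI}$ and $K_i^{\cII}$ are nonempty subsets of $\{1,2\}$. The pair $(K_i^{\cI},K_i^{\cII})$ has an arbitrary joint distribution, and is independent of her type, her risk parameters, and prices. \qed
\end{assumption}

Write $\mathcal{O}=\Prob[K_i^{\cI}=K_i^{\cII}=\{1,2\}]$ for the probability of full attention. Because consideration sets are products, the contexts are still decided separately. Thus \eqref{eq:p} and \eqref{eq:count} continue to hold, with $Y_i$ or $Z_i$ replaced by a constant whenever only one alternative is considered in that context. A constant has no increments, so $N_{i,n}$ is zero without full attention and is unchanged with it. Hence $D_n(v)$ is multiplied by $\mathcal{O}$, and \eqref{eq:limit} becomes
\begin{equation}\label{eq:limit2}
\lim_{n\to\infty}D_n(v)=\alpha\,\mathcal{O}\,F(v).
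\end{equation}
Evaluating at $v=\bar\nu$ and dividing, as before, proves the second theorem.

\begin{thm}[{\citealp[Theorem 2]{CMM}}]\label{thm:limited}
Add Assumption \ref{as:consideration} to the hypotheses of Theorem \ref{thm:full}. Then the data determine $\alpha\mathcal{O}F$ through \eqref{eq:limit2}. In particular, they identify $\alpha\mathcal{O}$ and, for $\alpha\mathcal{O}>0$, also $F$. \qed
\end{thm}

Positivity is again tacit in the original statement and cannot simply be dropped: if everyone considers a single bundle, choices reveal nothing about preferences. If the distribution of consideration sets depends on the type, the same argument applies within each type, and \eqref{eq:limit2} holds with $\mathcal{O}$ equal to the probability of full attention for type (i).

\section{Conclusion}\label{sec:conclusion}

\citet{CMM} established that context-dependent preferences and limited consideration do not prevent identification of the risk preference distribution of a stable type. This comment traced both of their theorems to one fact. When prices are measured in that type's cutoffs, its fully attentive members are the only decision makers, up to a null set, who switch at the same point in both contexts. Cross differences of the choice probability count these decision makers, and the location of their common switching point has distribution $F$.

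\end{document}
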